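# Saturation of the uniform convergence rate in competing risks regression when smoothness holds up to a conditional quantile

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dependent competing risks under right censoring, with a $d$-dimensional covariate whose density is bounded above and below. The incident regression functions are truncated at a conditional quantile of the observed time. Up to that quantile, the observable subdistribution functions are assumed to be continuous, and Hölder of order $\beta\ge2$ in the covariate. Beyond it nothing is assumed. We prove that the minimax uniform rate is $(\log n/n)^{\min\{\beta/(2\beta+d),\,2/(d+2)\}}$. Hence, for $d\ge3$, smoothness above $2d/(d-2)$ brings no gain. An explicit estimator attains this rate almost surely without knowing the quantile. In the same model, the generalized product-limit estimator with weights depending on the covariates alone cannot beat $(\log n/n)^{2/(d+4)}$ in the worst case, whatever $\beta$.

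**Keywords:** *Competing risks, right censoring, minimax lower bound, uniform convergence rate, local polynomials.*

**AMS Subject Classification:** *62N02; 62G08; 62G20; 62C20*

## 1 Introduction

When competing risks may be dependent, the law of the latent failure times is not identifiable (Tsiatis, 1975), and inference concentrates on cause specific functions. With covariates, these are usually estimated by kernel versions of the product-limit estimator (see e.g. Beran (1981), Dabrowska (1989), Bordes and Gneyou (2011), Bladt and Furrer (2023)).

Let $X=\min(T_1,\dots,T_m)$ be the first of $m\ge2$ failure times, $\eta$ its cause and $Z\in\mathbb R^d$ a covariate. The censoring time $C$ is independent of $(X,\eta)$ given $Z$. One observes $n$ independent copies of $(Y,\xi,Z)$, where $Y=\min(X,C)$ and $\xi=\eta I(X\le C)$. Fix $\gamma\in(0,1)$ and let $\tau_z$ be the conditional quantile of order $1-\gamma$ of $Y$ given $Z=z$. For $\psi$ of bounded variation, Bordes and Gneyou (2011) estimate
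$$\bar r_j(z)=\mathbb E[\psi(X)I(\eta=j,\ X<\tau_z)\mid Z=z] \tag{1.1}$$
uniformly in $z$. They assume two derivatives in $z$ for times up to the horizon $\tau_z$. The bias term $h^{2d}$ in their bounds should read $h^2$, as one sees by applying their Lemma 3.1 to $|z|^2$, and the resulting rate is $(\log n/n)^{2/(d+4)}$. They close by suggesting that more regularity would improve the rate.

Our aim is to find out by how much, when the additional regularity is also imposed up to the horizon. One might expect the rate $(\log n/n)^{\beta/(2\beta+d)}$ of Stone (1982) for smoothness $\beta\ge 2$. Under the density, continuity and smoothness assumptions A1–A3 of Section 3, the minimax rate is in fact
$$\rho_n=(\log n/n)^{\min\left\{\frac{\beta}{2\beta+d},\ \frac2{d+2}\right\}}. \tag{1.2}$$

The reason is geometric. Near a local maximum of $z\mapsto\tau_z$, when a conditional mass $u$ remains before the horizon, the covariate values that have not reached their own horizon may fill only a ball of radius about $\sqrt u$. This last layer holds about $nu^{1+d/2}$ observations, whatever $\beta$. The logarithm appears because the smooth region can break into many such balls. The upper bound shows that no shape is worse, although the region is unknown and the data outside it are arbitrary.

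Uniform bounds for kernel product-limit estimators are given by Dabrowska (1989) and Ausset et al. (2019). At a fixed covariate value, Bladt and Furrer (2023) stop before the end of follow-up of all neighbouring values, while Escobar-Bach and Van Keilegom (2019) obtain weak convergence up to the end of follow-up. Without covariates, it is classical that a vanishing risk set slows down the product-limit estimator (Stute (1994), Chen and Lo (1997)). The count above is of that kind, although here at least a fraction $\gamma$ remains at risk before the horizon. Related effects arise for degenerate designs (Gaïffas, 2005) and for density estimation on pinched domains (Bertin et al., 2023). To our knowledge, the rate (1.2) is new.

Section 2 defines our estimator. Sections 3 and 4 give matching upper and lower bounds, at the horizon and as a function of the distance to it. Section 4 also shows that no choice of covariate weights lets the estimator of Bordes and Gneyou benefit from $\beta>2$ in this model, and that the exponent in (1.2) persists for globally smooth laws when follow-up ends at the horizon.

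## 2 Definitions and nonparametric estimators

The covariate takes values in $\Omega=(-2,2)^d$, and we estimate on $\Delta=[-1,1]^d$. Let $H(t|z)$ and $G(t|z)$ be the conditional distribution functions of $Y$ and $C$. Write $\bar H=1-H$, $\bar G=1-G$ and
$$H^{(j)}(t|z)=\mathbb P[Y\le t,\xi=j\mid Z=z],\qquad F^{(j)}(t|z)=\mathbb P[X\le t,\eta=j\mid Z=z].$$
Thus $\tau_z=\inf\{t:\bar H(t|z)\le\gamma\}$. The mass remaining before the horizon is $g(t,z)=(\bar H(t|z)-\gamma)_+$. We set
$$D_t=\{z\in\Omega:g(t,z)>0\},\qquad \Gamma_u=\{(t,z):z\in\Delta,\ 0\le t<\tau_z,\ g(t,z)\ge u\}.$$
When $g$ is continuous, the usual identities give, for $t<\tau_z$,
$$\Lambda^{(c)}(t|z)=\int_0^t\frac{dH^{(0)}(s|z)}{\bar H(s|z)},\qquad \bar G=e^{-\Lambda^{(c)}},\qquad F^{(j)}(t|z)=\int_0^t\frac{dH^{(j)}(s|z)}{\bar G(s|z)}. \tag{2.1}$$
We always use these versions, and $\bar r_j(z)=\int_{[0,\tau_z)}\psi\,dF^{(j)}(\cdot|z)$.

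The estimator of Bordes and Gneyou is
$$\hat r_{jn}(z)=\sum_{i=1}^n W_i(z)\,\frac{\psi(Y_i)I(Y_i\le\tau_z,\ \xi_i=j)}{\bar G_n(Y_i|z)}, \tag{2.2}$$
where the $W_i$ are kernel weights and $\bar G_n$ is Beran's estimator with the same weights. It uses the true $\tau_z$. If no observation is censored, then $\bar G_n=1$.

Our estimator fits local polynomials to increments in time, in the spirit of Stone (1982) and Li and Doss (1995). It uses its own output to keep the window inside $D_t$. Put
$$\ell_n=\frac{\log n}{n},\qquad h_n=\ell_n^{1/(2\beta+d)},\qquad q=\lceil\beta\rceil-1,$$
so that $\rho_n=\max(h_n^\beta,\ell_n^{2/(d+2)})$. Since $\beta\ge2$,
$$\ell_n^{1/(d+2)}\le\sqrt{\rho_n}\le h_n. \tag{2.3}$$

Constants $\kappa\le1/8$ and $A\ge1$ are chosen in Section 3. For $a\in\mathbb R^d$ and $0<b\le1$, let $B(z,a,b)$ be the closed ball of radius $\kappa b$ centred at $z+\kappa b\,a/|a|$, where $a/|a|$ is a fixed unit vector if $a=0$. This ball contains $z$, and it lies in $\Omega$ when $z\in\Delta$. For a ball $B$ and $s<t$, let $\hat p^{(j)}_{B,s,t}$ be a least squares polynomial of degree at most $q$ for the responses $I(s<Y_i\le t,\xi_i=j)$ at the points $Z_i\in B$.

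Let $0=y_0<y_1<\dots<y_N$ be the distinct values among $0,Y_1,\dots,Y_n$, and let $y_{N+1}=\infty$. Fix $z\in\Delta$. Start from the polynomials $Q_0^{(j)}=0$, $0\le j\le m$, and proceed as follows for $k=0,1,\dots$

1. Compute $u_k=1-\gamma-\sum_jQ_k^{(j)}(z)$ and $a_k=-\sum_j\nabla Q_k^{(j)}(z)$, which estimate $g(y_k,z)$ and its gradient in $z$. If $u_k\le A\rho_n$ or $k=N$, stop and put $k^*=k$.
2. Put $\sigma_k=\max(\sqrt{u_k},|a_k|)$. Let $b_k$ be the smallest of $h_n,h_n/2,h_n/4,\dots$ that is at least $\min(h_n,\sigma_0,\dots,\sigma_k)$. Let $k'$ be the first index with $b_{k'}=b_k$, and let $B_k=B(z,a_k,b_k)$.
3. Put $Q_{k+1}^{(j)}=Q_{k'}^{(j)}+\hat p^{(j)}_{B_k,\,y_{k'},\,y_{k+1}}$.

The bandwidths $b_k$ are nonincreasing, and $b_0=h_n$ for large $n$. A bandwidth can drop only when $\sigma_k$ reaches a new minimum. Therefore
$$\sqrt{\rho_n}\le b_k\le2\sigma_k,\qquad\text{and}\qquad \sigma_{k'}\le b_k\ \text{ if }k'>0. \tag{2.4}$$

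Define the nondecreasing step functions
$$\tilde H_n^{(j)}(t|z)=\min\Big(1,\ \max\{Q_k^{(j)}(z):k\le k^*,\ y_k\le t\}\Big),\qquad \tilde H_n=\sum_{j=0}^m\tilde H_n^{(j)}.$$
Following (2.1), we set
$$\tilde\Lambda_n(t|z)=\int_{(0,t]}\frac{d\tilde H_n^{(0)}(s|z)}{\max(\gamma,1-\tilde H_n(s|z))},\qquad \tilde F_n^{(j)}(t|z)=\int_{(0,t]}e^{\tilde\Lambda_n(s|z)}\,d\tilde H_n^{(j)}(s|z).$$
Finally, $\tilde G_n=1-e^{-\tilde\Lambda_n}$ and $\tilde r_{jn}(z)=\int_0^\infty\psi\,d\tilde F_n^{(j)}(\cdot|z)$. None of these estimators uses $\tau_z$.

## 3 Strong uniform convergence rates

Call a function *$(\beta,L)$-smooth* on an open set $D$ if its partial derivatives of orders $1,\dots,q$ are continuous and bounded by $L$, and those of order $q$ are Hölder with exponent $\beta-q$ and constant $L$ on every segment contained in $D$. Fix $\beta\ge2$, $L>0$ and $0<\alpha\le4^{-d}$. Let $\mathcal P_\beta$ be the set of laws satisfying the following conditions.

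**A1.** $Z$ has a density $f$ with $\alpha\le f\le1/\alpha$ on $\Omega$.

**A2.** The function $g$ is continuous on $[0,\infty)\times\Omega$, and $g(0,\cdot)=1-\gamma$.

**A3.** For all $t\ge0$ and $0\le j\le m$, the function $H^{(j)}(t|\cdot)$ is $(\beta,L)$-smooth on $D_t$.

No smoothness is required of $f$, and only continuity is required in time. The distribution of the mass $\gamma$ lying at or beyond $\tau_z$ is arbitrary. With $M=(m+1)dL$, assumption A3 gives
$$|g(t,w)-g(t,z)-\nabla g(t,z)\cdot(w-z)|\le M|w-z|^2\quad\text{if }[z,w]\subset D_t. \tag{3.1}$$
We take $\kappa=1/(8(M+1))$. Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $d,m,\beta,L,\alpha,\gamma$ and may change from line to line.

The rate on $\Gamma_u$ will be
$$R_n(u)=h_n^\beta+\ell_n^{1/2}\max\big(u,\ell_n^{2/(d+2)}\big)^{(2-d)/4},\qquad0\le u\le1. \tag{3.2}$$
We have $R_n(0)\ge\rho_n$, $R_n(u)\le2\rho_n$ and $R_n(h_n^2)=h_n^\beta+h_n^{\beta+1}$. If $d\le2$, then $R_n\le2h_n^\beta$. If $d\ge3$, then $R_n$ is nonincreasing. The proof of the upper bound rests on three lemmas.

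**Lemma 3.1** *For large $n$ and every $P\in\mathcal P_\beta$, there is an event $E_n$ of probability at least $1-n^{-2}$ on which the following holds. Let $\sqrt{\rho_n}\le b\le h_n$ and $0\le s<t$, and let $B\subset D_t$ be any closed ball of radius $\kappa b$. Put $v=\sup_B\{g(s,\cdot)-g(t,\cdot)\}$. Then for all $j$ and all $z\in B$, with $\phi=H^{(j)}(t|\cdot)-H^{(j)}(s|\cdot)$ and $\hat p=\hat p^{(j)}_{B,s,t}$,*
$$|\hat p(z)-\phi(z)|+b\,|\nabla\hat p(z)-\nabla\phi(z)|\le K\left\{b^\beta+(v\ell_n/b^d)^{1/2}+\ell_n/b^d\right\}. \tag{3.3}$$

**Proof.** Partition $\Omega$ into congruent cubes with diameter between $\ell_n^{1/(d+1)}/2$ and $\ell_n^{1/(d+1)}$. By A1 and Chernoff's inequality, with probability $1-o(n^{-2})$ every cube contains between half and twice its expected number of points $Z_i$. We condition on such a design. Every ball in $\Omega$ of radius $\varrho\ge2\ell_n^{1/(d+1)}$ then contains between $cn\varrho^d$ and $Kn\varrho^d$ points. By (2.3), $\ell_n^{1/(d+1)}=o(b)$ uniformly in $b$.

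Let $S=\{i:Z_i\in B\}$ and $\|p\|_S^2=|S|^{-1}\sum_{i\in S}p(Z_i)^2$. For a polynomial $p$ of degree at most $q$, equivalence of norms and scaling give $b\sup_B|\nabla p|\le K\sup_B|p|$. Hence $|p|\ge\frac12\sup_B|p|$ on a ball of radius $cb$ inside $B$, and so
$$\sup_B|p|+b\sup_B|\nabla p|\le K\|p\|_S. \tag{3.4}$$

By Sauer's lemma there are at most $(n+1)^{d+1}$ possible sets $S$. For each of them, fix a basis of the polynomials that is orthonormal for $\|\cdot\|_S$. By (3.4), its elements $e$ satisfy $|e(Z_i)|\le K$ for $i\in S$.

On $[0,\min_{i\in S}\tau_{Z_i})$, the measure $\nu=\sum_{i\in S}H^{(j)}(dt|Z_i)$ has mass at most $n$, and it has no atom by A2. Split this interval into at most $n$ consecutive cells of $\nu$-mass at most one. Apply Bernstein's inequality and a union bound over polynomially many cases. With conditional probability $1-o(n^{-2})$, for all $S$, $j$ and $e$, each cell contains at most $K\log n$ of the $Y_i$ with $i\in S$ and $\xi_i=j$, and
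$$\Big|\sum_{i\in S}e(Z_i)\big\{I(Y_i\in J,\xi_i=j)-H^{(j)}(J|Z_i)\big\}\Big|\le K\big\{(\nu(J)\log n)^{1/2}+\log n\big\} \tag{3.5}$$
for every union $J$ of consecutive cells. Together with the design event, this defines $E_n$. A part of one cell contributes at most $K\log n$ to the sum, so (3.5) extends to all subintervals. For $J=(s,t]$ we have $\nu(J)\le|S|v$.

Let $p$ be the Taylor polynomial of degree $q$ of $\phi$ at $z$. Since $B\subset D_t\subset D_s$, A3 gives $\sup_B|\phi-p|\le Kb^\beta$. Now $\hat p-p$ is the orthogonal projection of the sum of this remainder and the centred responses. By (3.5) and $|S|\ge cnb^d$, its norm $\|\hat p-p\|_S$ is bounded by the right-hand side of (3.3). We conclude by (3.4). $\square$

The next lemma shows that rough knowledge of $g$ and its gradient at one point is enough to place a window inside $D_t$.

**Lemma 3.2** *Assume A2 and A3. Let $z\in\Delta\cap D_t$, $u>0$ and $a\in\mathbb R^d$ satisfy*
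$$|u-g(t,z)|\le u/4,\qquad|a-\nabla g(t,z)|\le\sqrt u. \tag{3.6}$$
*If $0<b\le1$ and $b\le2\max(\sqrt u,|a|)$, then $g(t,\cdot)\ge u/4$ on $B(z,a,b)$.*

**Proof.** Let $w\in B(z,a,b)$ and $\delta=|w-z|$. The definition of the ball gives $\delta\le2\kappa b$ and $a\cdot(w-z)\ge|a|\delta^2/(2\kappa b)$. Suppose first that $[z,w]\subset D_t$. From (3.1), (3.6) and $\delta\sqrt u\le u/4+\delta^2$ we get
$$g(t,w)\ge\frac u2+\Big(\frac{|a|}{2\kappa b}-M-1\Big)\delta^2.$$
If $b\le2|a|$, the bracket is positive. Otherwise $b\le2\sqrt u$, and $(M+1)\delta^2\le16(M+1)\kappa^2u\le u/4$. In both cases $g(t,w)\ge u/4$.

If a segment from $z$ within the ball left $D_t$, then $g(t,\cdot)$ would vanish at the first exit point and be at least $u/4$ before it. This contradicts A2. $\square$

**Lemma 3.3** *There is a constant $K_1\ge1$ such that, if $A=16K_1^2$ and $n$ is large, the following holds on $E_n$ for every $z\in\Delta$. We have $u_{k^*}\le A\rho_n$, and for every $k<k^*$:*

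*(i) $B_k\subset D_{y_{k+1}}$ and $g(y_k,z)-g(y_{k+1},z)\le K_1R_n(b_k^2)$;*

*(ii) the errors $e_j=Q_{k+1}^{(j)}-H^{(j)}(y_{k+1}|\cdot)$ satisfy $\sum_j\{|e_j(z)|+b_k|\nabla e_j(z)|\}\le K_1R_n(b_k^2)$;*

*(iii) $(u_k,a_k)$ satisfies (3.6) at $t=y_k$.*

**Proof.** The constants $K$ below do not depend on $A$ or $K_1$, and we take $K_1$ larger than all of them. We argue by induction. Let $k\le k^*$ be such that $u_k>A\rho_n$, and suppose that (i)–(iii) hold for all smaller indices. Define $b_k$ and $B_k$ by step 2, even if $k=N$. We show that $k<k^*$ and that (i)–(iii) hold at $k$.

By the induction hypothesis and (2.4), we have $z\in D_{y_k}$ and
$$|u_k-g(y_k,z)|\le2K_1\rho_n,\qquad|a_k-\nabla g(y_k,z)|\le2K_1\sqrt{\rho_n}.$$
For $k=0$ both errors vanish. As $u_k>16K_1^2\rho_n$, this proves (iii). Lemma 3.2 and (2.4) then give $g(y_k,\cdot)\ge4K_1\rho_n$ on $B_k$.

Let $y_k<t<y_{k+1}$ be such that $B_k\subset D_t$. No observation falls in $(y_k,t]$, so all the fits $\hat p^{(j)}_{B_k,y_k,t}$ vanish. Sum (3.3) over $j$ and take the supremum over $B_k$. This gives $v\le K\{b_k^\beta+(v\ell_n/b_k^d)^{1/2}+\ell_n/b_k^d\}$. Since $\ell_n\le b_k^{d+2}$, it follows that
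$$v=\sup_{B_k}\{g(y_k,\cdot)-g(t,\cdot)\}\le K(b_k^\beta+\ell_n/b_k^d)\le K_1R_n(b_k^2)\le2K_1\rho_n.$$
So on $[y_k,y_{k+1})$ the continuous function $t\mapsto\min_{B_k}g(t,\cdot)$ takes no value in $(0,2K_1\rho_n)$. It must therefore stay at least $2K_1\rho_n$. Because $g(t,z)\to0$ as $t\to\infty$, we get $y_{k+1}<\infty$. Hence $k<N$, and so $k<k^*$. Letting $t\uparrow y_{k+1}$ proves (i).

Unrolling step 3 writes $Q_{k+1}^{(j)}$ as a sum of fits $\hat p^{(j)}_{B_l,y_{l'},y_{l+1}}$ over $l=k,\ k'-1,\ (k'-1)'-1,\dots$ Their time intervals partition $(0,y_{k+1}]$, and their bandwidths $b_l\in[b_k,h_n]$ are distinct. By (i), Lemma 3.1 applies to each fit.

If $l'=0$, then $b_l=h_n$ and $v\le1$, so the bound (3.3) is at most $Kh_n^\beta$. If $l'>0$, then (2.4) and (iii) at $l'$ give
$$g(y_{l'},z)\le\tfrac54b_l^2,\qquad|\nabla g(y_{l'},z)|\le2b_l.$$
Since $B_l\subset D_{y_{l'}}$, inequality (3.1) yields $v\le\sup_{B_l}g(y_{l'},\cdot)\le2b_l^2$. Thus a small window is used only when little mass is left, and the bound (3.3) is at most
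$$K\big(b_l^\beta+\ell_n^{1/2}b_l^{1-d/2}\big).$$
The first terms sum to at most $Kh_n^\beta$. The second terms sum to at most $K\ell_n^{1/2}b_k^{1-d/2}$ if $d\ge3$, and to at most $K\ell_n^{1/2}\log n=o(h_n^\beta)$ if $d\le2$. As $b_k\le b_l$, this proves (ii). $\square$

**Theorem 3.1** *Take $A$ as in Lemma 3.3. For large $n$ and every $P\in\mathcal P_\beta$, on an event of probability at least $1-n^{-2}$, we have for all $1\le j\le m$ and all $0\le u\le1-\gamma$*
$$\sup_{\Gamma_u}\big\{|\tilde F_n^{(j)}-F^{(j)}|+|\tilde G_n-G|\big\}\le KR_n(u). \tag{3.7}$$
*On the same event, for every $\psi$ with $V(\psi)=|\psi(0)|+\sup_{z\in\Delta}\int_{[0,\tau_z)}|d\psi|<\infty$,*
$$\sup_{z\in\Delta}|\tilde r_{jn}(z)-\bar r_j(z)|\le KV(\psi)\rho_n. \tag{3.8}$$
*In particular, almost surely these bounds hold for all large $n$.*

**Proof.** We work on $E_n$ and fix $(t,z)\in\Gamma_u$. Write $\|\cdot\|$ for the supremum over $[0,t]$ at this $z$. We first show that
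$$\|\tilde H_n^{(j)}-H^{(j)}\|\le KR_n(u),\qquad0\le j\le m. \tag{3.9}$$

Let $k<k^*$ with $y_k\le t$. By Lemma 3.3(iii), $u_l\ge\frac45g(y_l,z)\ge\frac45u$ for all $l\le k$. Thus $b_k^2\ge\min(h_n^2,4u/5)$, and $R_n(b_k^2)\le KR_n(u)$. By (i) at $k$, and (ii) at $k-1$ if $k\ge1$,
$$|Q_k^{(j)}(z)-H^{(j)}(s|z)|\le KR_n(u)\quad\text{for }y_k\le s<y_{k+1}.$$

If $t\ge y_{k^*}$, then $u\le g(y_{k^*},z)\le(A+2K_1)\rho_n$. In that case $Q_{k^*}^{(j)}(z)$ is within $K\rho_n$ of $H^{(j)}(\cdot|z)$ on $[y_{k^*},t]$. Moreover $\rho_n\le KR_n(u)$, because either $\rho_n=h_n^\beta$, or $d\ge3$ and $u\le K\ell_n^{2/(d+2)}$.

Taking a running maximum and truncating at one does not increase the uniform distance to a nondecreasing $[0,1]$-valued function. This proves (3.9).

Let $U$ be continuous and nondecreasing with values in $[1,1/\gamma]$, and let $\tilde U$ be bounded. Since $\tilde H_n^{(j)}$ has mass at most one, integration by parts gives, for $s\le t$,
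$$\Big|\int_{(0,s]}\tilde U\,d\tilde H_n^{(j)}-\int_{(0,s]}U\,dH^{(j)}\Big|\le\|\tilde U-U\|+\frac2\gamma\|\tilde H_n^{(j)}-H^{(j)}\|.$$
With $j=0$ and $U=1/\bar H$, we obtain $\|\tilde\Lambda_n-\Lambda^{(c)}\|\le KR_n(u)$. Both cumulative hazards are bounded by $1/\gamma$. A second application, with $U=e^{\Lambda^{(c)}}$, completes the proof of (3.7).

Finally, $y_{k^*}<\tau_z$ by Lemma 3.3(i), so $\tilde F_n^{(j)}(\cdot|z)$ has all its mass in $[0,\tau_z)$. By (3.7) with $u=0$, the signed measure $d(\tilde F_n^{(j)}-F^{(j)})$ is at most $K\rho_n$ in absolute value on each subinterval of $[0,\tau_z)$. Write $\psi-\psi(0)$ as the difference of its positive and negative variations, and integrate over their level sets, which are intervals. This gives (3.8). The last assertion follows from the Borel–Cantelli lemma. $\square$

## 4 Lower bounds

Let $\mathcal P_\beta^*$ be the set of laws in $\mathcal P_\beta$ for which, in addition, every $H^{(j)}(t|\cdot)$ is $(2,L)$-smooth on the whole of $\Omega$, with derivatives in $z$ of orders $0,1,2$ jointly continuous in $(t,z)$. The second-order smoothness that Bordes and Gneyou (2011) require of the $H^{(j)}$ then holds beyond the horizon as well.

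We use the following case of Theorem 2.5 in Tsybakov (2009).

**(T)** *Let $P_*$ and $P_l$, $l\in\mathcal L$, with $|\mathcal L|\ge16$, be laws whose parameters are pairwise at semi-distance at least $2s$. Suppose that the Kullback–Leibler divergences satisfy $n\,\mathrm{KL}(P_l,P_*)\le\frac1{16}\log|\mathcal L|$ for all $l$. Then every estimator based on $n$ observations errs by at least $s$, with probability at least $1/2$, under one of these laws.*

We now build a law whose smooth region narrows to a tube and then breaks into many small balls. Write $z=(x,x')\in\mathbb R\times\mathbb R^{d-1}$ and $\mu=(1-\gamma)/2$. Fix a $6$-periodic $C^\infty$ function $\omega$ with $\omega(s)=s^2$ for $|s|\le1$ and $\omega(s)\ge1$ for $1\le|s|\le3$. For $0<\varepsilon\le1$, put $\lambda=\varepsilon^{1/\beta}\ge\sqrt\varepsilon$. Define $\bar H(t|z)$ by linear interpolation in $t$ between the values
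$$\begin{aligned}
\bar H(0|z)&=1,\qquad\bar H(1|z)=\gamma+\mu,\\
\bar H(2|z)&=\gamma+\theta\{\varepsilon-|x'|^2\},\\
\bar H(3|z)&=\gamma+\theta\{\varepsilon-|x'|^2-\varepsilon\,\omega(x/\lambda)\},\\
\bar H(4|z)&=\gamma+\theta\{\varepsilon-|x'|^2-\lambda^2\omega(x/\lambda)\},\\
\bar H(5|z)&=\bar H(4|z)-\theta\varepsilon,\qquad\bar H(6|z)=0.
\end{aligned} \tag{4.1}$$
For a small constant $\theta\in(0,1/4]$, this is a continuous survival function.

Let $Z$ be uniform on $\Omega$, let $X$ have conditional survival function $\bar H$, and let $C$ be independent and uniform on $[7,8]$. No observation is censored, so $F^{(j)}=H^{(j)}$. Given $X=t$ and $Z=z$, let $\eta=1$ with probability $\frac12+\pi(t,z)$, and let $\eta=2$ otherwise. Put $T_\eta=X$ and $T_j=X+1$ for $j\ne\eta$. The law $P_*$ corresponds to $\pi=0$.

Let $\zeta_l=(6l\lambda,0)$ and $\mathcal L=\{l\in\mathbb Z:|6l\lambda|\le1\}$. Then $|\mathcal L|\ge1/(6\lambda)$ and $\tau_{\zeta_l}=5$. Fix a $C^\infty$ function $\varphi:\mathbb R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. We consider two families $(P_l)_{l\in\mathcal L}$, given by
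$$\pi_l(t,z)=\delta\,I(t\le1)\,\varphi\big((z-\zeta_l)/\lambda\big),\qquad0<\delta\le\theta\varepsilon, \tag{4.2}$$
$$\pi_l(t,z)=\delta\,I(4<t\le5)\,\varphi\big((z-\zeta_l)/\sqrt\varepsilon\big),\qquad0<\delta\le1/4. \tag{4.3}$$
The first is the classical family of Stone (1982). The second uses the shape of $D_t$. All these laws share the same $f$, $G$ and $H$, so knowing these functions, and hence $\tau_z$, does not help.

**Lemma 4.1** *If $\theta$ is small enough, then for all $0<\varepsilon\le1$ the law $P_*$ and both families belong to $\mathcal P_\beta^*$. Moreover $\mathrm{KL}(P_l,P_*)\le K\delta^2\lambda^d$ for (4.2), and $\mathrm{KL}(P_l,P_*)\le K\delta^2\varepsilon^{1+d/2}$ for (4.3).*

**Proof.** Assumptions A1 and A2 are clear, as is the joint continuity of all derivatives in $z$. Since $\varepsilon\le\lambda^2\le1$, the function $\bar H(t|\cdot)$ is $(2,K\theta)$-smooth on $\Omega$ for every $t$. Since $\varepsilon=\lambda^\beta$, it is $(\beta,K\theta)$-smooth on $\Omega$ for $t\le3$.

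For $t\ge3$ we have $D_t\subset D_3\subset\{\omega(x/\lambda)<1\}$. The last set is the union of the disjoint slabs $|x-6l\lambda|<\lambda$. On each slab, $\bar H(t|\cdot)$ is a quadratic polynomial whose nonconstant coefficients are bounded by $K\theta$. Hence it is $(\beta,K\theta)$-smooth on $D_t$.

Under $P_*$ we have $H^{(1)}=H^{(2)}=H/2$. The perturbation (4.2) adds to $H^{(1)}$, and subtracts from $H^{(2)}$, the function
$$\mu\delta\min(t,1)\,\varphi\big((z-\zeta_l)/\lambda\big). \tag{4.4}$$
It is both $(\beta,K\theta)$-smooth and $(2,K\theta)$-smooth on $\Omega$. For (4.3) the corresponding function is
$$\theta\varepsilon\delta\min((t-4)_+,1)\,\varphi\big((z-\zeta_l)/\sqrt\varepsilon\big). \tag{4.5}$$
It is $(2,K\theta)$-smooth on $\Omega$ and vanishes for $t\le4$. The set $D_4$ is the part of $\Omega$ covered by the open balls of radius $\sqrt\varepsilon$ centred at the $\zeta_i$, $i\in\mathbb Z$. The last factor of (4.5) equals one on the $l$th ball and zero on the others. So (4.5) is locally constant on $D_t$ for $t\ge4$. This proves membership in $\mathcal P_\beta^*$ for small $\theta$.

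Finally, $\mathrm{KL}(P_l,P_*)\le4\,\mathbb E\,\pi_l(X,Z)^2$ and $\mathbb P[4<X\le5\mid Z]=\theta\varepsilon$, which gives the two bounds. $\square$

**Theorem 4.1** *For large $n$ and all $0\le u\le(1-\gamma)/2$,*
$$\inf_{\check F}\ \sup_{P\in\mathcal P_\beta^*}\mathbb P\Big[\sup_{\Gamma_u}|\check F-F^{(1)}|\ge cR_n(u)\Big]\ge\frac12. \tag{4.6}$$
*If $\psi$ is positive on $(0,\infty)$ and has bounded variation on bounded intervals, there is $c_\psi>0$ such that, for large $n$,*
$$\inf_{\check r}\ \sup_{P\in\mathcal P_\beta^*}\mathbb P\Big[\sup_\Delta|\check r-\bar r_1|\ge c_\psi\rho_n\Big]\ge\frac12. \tag{4.7}$$
*The infima are over all estimators.*

**Proof.** It suffices to obtain the larger of the two terms in (3.2). In both cases below, $\varepsilon\le n^{-c}$, so $\log|\mathcal L|\ge c\log n$. Hence (T) applies as soon as $n\,\mathrm{KL}(P_l,P_*)\le Kc_0^2\log n$ with $c_0$ a small enough constant.

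For the first term, use (4.2) with $\varepsilon=h_n^\beta$ and $\delta=c_0h_n^\beta$. Then $\lambda=h_n$, and Lemma 4.1 gives $n\,\mathrm{KL}\le Kc_0^2\log n$. The point $(1,\zeta_l)$ lies in $\Gamma_u$. By (4.4), the value of $F^{(1)}$ there under $P_l$ exceeds its value under every other law by $\mu c_0h_n^\beta$.

Suppose now that the second term is the larger. Then $d\ge3$ and $\bar u:=\max(u,\ell_n^{2/(d+2)})\le h_n^2$. Use (4.3) with
$$\varepsilon=2\bar u/\theta,\qquad\delta=c_0\big(\ell_n/\bar u^{1+d/2}\big)^{1/2}\le c_0.$$
Again $n\,\mathrm{KL}\le Kc_0^2\log n$. Since $g(9/2,\zeta_l)=\bar u$, the point $(9/2,\zeta_l)$ lies in $\Gamma_u$. By (4.5), the separation there is $\bar u\delta=c_0\ell_n^{1/2}\bar u^{(2-d)/4}$. This proves (4.6).

For (4.7), take $u=0$. The separations of $\bar r_1(\zeta_l)$ in the two families are $\mu\delta\int_0^1\psi$ and $2\bar u\delta\int_4^5\psi$, and the same argument applies. $\square$

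Theorems 3.1 and 4.1 establish (1.2), over both $\mathcal P_\beta$ and $\mathcal P_\beta^*$, for every positive $\psi$ of bounded variation. The estimator (2.2) saturates earlier, in every dimension.

**Theorem 4.2** *Let $\psi\equiv1$. In (2.2), let the $W_i(z)$ be any real measurable functions of $(z,Z_1,\dots,Z_n)$. For every $\beta\ge2$ and large $n$,*
$$\sup_{P\in\mathcal P_\beta^*}\mathbb P\Big[\sup_\Delta|\hat r_{1n}-\bar r_1|\ge c\,\ell_n^{2/(d+4)}\Big]\ge\frac12.$$

**Proof.** Use (4.3) with $\varepsilon=\ell_n^{2/(d+4)}$ and $\delta=c_0$. Since $\bar G_n=1$ and $\tau_{\zeta_l}=5$, the vector $(\hat r_{1n}(\zeta_l))_{l\in\mathcal L}$ depends only on the reduced observations $(Z_i,I(Y_i\le5,\xi_i=1))$.

Under $P_*$, the indicator has conditional mean $H(5|z)/2\in[\mu,1/2]$. Under $P_l$, this mean is increased by $\theta\varepsilon\delta\,\varphi((z-\zeta_l)/\sqrt\varepsilon)$. For the reduced observations, therefore,
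$$n\,\mathrm{KL}\le Kn\delta^2\varepsilon^{2+d/2}=Kc_0^2\log n.$$
The vectors $(\bar r_1(\zeta_l))_l$ under the different laws are at uniform distance $\theta c_0\varepsilon$ from each other. Apply (T) with $c_0$ small. $\square$

Theorem 4.2 covers higher-order kernels, local polynomial weights and nearest neighbour weights. Our last result shows that the exponent $2/(d+2)$ does not require any irregularity of the underlying law. Take a law in $\mathcal P_\beta$ whose $H^{(j)}(t|\cdot)$ are $(\beta,L)$-smooth on all of $\Omega$ for every $t$, and end follow-up at the horizon, that is, replace $C$ by $\min(C,\tau_Z)$. Let $\mathcal S_\beta$ be the set of laws obtained in this way. The replacement changes neither $g$ nor $H^{(j)}(t|z)$ for $t<\tau_z$. Hence $\mathcal S_\beta\subset\mathcal P_\beta$, and Theorem 3.1 applies.

**Theorem 4.3** *Let $\psi\equiv1$. For large $n$,*
$$\inf_{\check r}\ \sup_{P\in\mathcal S_\beta}\mathbb P\Big[\sup_\Delta|\check r-\bar r_1|\ge c\max\big(h_n^\beta,n^{-2/(d+2)}\big)\Big]\ge\frac14.$$

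**Proof.** Replace (4.1) by the survival function that interpolates the values $1$, $\gamma+\theta(1-|z|^2)$, $\gamma-\theta|z|^2$ and $0$ at $t=0,1,2,3$. Then $D_t=\{|z|^2<2-t\}$ for $1\le t\le2$.

Compare $\pi=0$ with $\pi=\frac14I(2-\varepsilon<t\le2)$. Before follow-up is stopped, all the $H^{(j)}(t|\cdot)$ are quadratic polynomials, and they are $(\beta,L)$-smooth on $\Omega$ for small $\theta$. After it is stopped, the two observations can be coupled to agree outside $\{2-\varepsilon<X\le\tau_Z\}$. This event requires $|Z|^2<\varepsilon$, so its probability is at most $K\varepsilon^{1+d/2}$.

For $\varepsilon=c_0n^{-2/(d+2)}$ with $c_0$ small, the two samples are thus within $1/2$ in total variation. The values of $\bar r_1(0)$ differ by $\theta\varepsilon/4$. So under one of the two laws, the error is at least $\theta\varepsilon/8$ with probability at least $1/4$.

For the term $h_n^\beta$, use (4.2) with this survival function, $\lambda=h_n$ and $\delta=c_0h_n^\beta$. The factor $\mu$ in (4.4) becomes the quadratic $H(1|z)\ge\mu$, so the laws are globally $(\beta,L)$-smooth for small $c_0$. Stopping follow-up cannot increase the divergences. Since $\tau_{\zeta_l}\ge1$, the separation is at least $\mu\delta$, and (T) applies as in Theorem 4.1. $\square$

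## 5 Concluding remarks

The bound printed in Bordes and Gneyou (2011), once optimized in the bandwidth, is $(\log n/n)^{2/5}$ in every dimension. Comparing exponents in (1.2) and (3.2) shows when more regularity can deliver that rate, and how far one must stay from the horizon to recover Stone's rate.

**Corollary 5.1** *Consider uniform estimation of $F^{(1)}$, in the minimax sense over $\mathcal P_\beta$ or $\mathcal P_\beta^*$.*

*(i) The rate $(\log n/n)^{2/5}$ is attainable on $\Gamma_0$ if and only if $d\le3$ and $\beta\ge2d$.*

*(ii) Let $d\ge3$, $\beta>2d/(d-2)$ and $0\le u=u(n)\le(1-\gamma)/2$. Stone's rate $h_n^\beta$ is attainable on $\Gamma_u$ if and only if $\liminf_n u(n)\,h_n^{-2d/(d-2)}>0$.*

In particular, the suggestion of Bordes and Gneyou is right for every $\beta$ if the additional regularity extends to a fixed quantile beyond the one used for truncation. If it stops at that quantile, the improvement ends at (1.2).

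The bound (4.6) also holds for $G$, and for the conditional distribution function of a single censored lifetime. To see this, relabel cause 2 as censoring in Section 4. The observed law is then generated by conditionally independent $X$ and $C$ with hazards $(\frac12\pm\pi)\,dH/\bar H$. Both survival functions exceed $\gamma$ on $\Gamma_0$, so each separation is at least $\gamma$ times the one found in Theorem 4.1. The proof of Theorem 3.1 does not use $m\ge2$. Under A1–A3, the rate $R_n(u)$ is therefore also minimax in the setting of Beran (1981), for $0\le u\le(1-\gamma)/2$.

Two questions remain open. Our estimator is tuned with $\beta$, $L$ and $\alpha$, and we have not treated adaptation to them. Over $\mathcal S_\beta$, Theorems 3.1 and 4.3 determine the exponent, but they leave a logarithmic gap when $d\ge3$ and $\beta>2d/(d-2)$.
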